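# Asynchronous Hopfield storage: no convergent network above load 1.632

Claude

*Autonomous unpublished manuscript*

## Problem and notation

The patterns $s^1,\dots,s^m\in\{-1,1\}^n$, with $m=\lfloor un\rfloor$, are independent and uniform. They are the columns of $S$. Conditioning them to be distinct changes probabilities by $o(1)$.

A *network* is a real matrix $J$ with $J_{ii}=0$, **not necessarily symmetric**, together with biases $h$. Its field at the state $x$ is $g(x)=Jx+h$. It *stores* the patterns if $s_i^\mu g_i(s^\mu)>0$ for all $i,\mu$. We rescale the rows so that $\|J_i\|^2+h_i^2=1$, which changes no sign.

Updating neuron $i$ flips $x_i$ if $x_ig_i(x)<0$. A schedule of single updates is *fair* if it visits every neuron infinitely often. A network is *convergent* if every fair schedule, from every state, reaches a fixed point. With $\pi_n(m)$ the probability that some convergent network stores the patterns,

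$$\boxed{\alpha_{\rm conv}=\sup\{u>0:\ \pi_n(\lfloor un\rfloor)\to1\}.}$$

Symmetric networks are convergent [H82]. So the symmetric endpoint $\alpha_-$ of [R5] satisfies $\alpha_-\le\alpha_{\rm conv}\le2$, where 2 is the unconstrained capacity [C65]. The report [R5] gives $\alpha_-\le2-10^{-29}$ and records a claimed bound of $1.999999$. Both arguments use $J=J^\top$.

Let $\varphi,\Phi$ be the standard normal density and distribution function. Let $x_*=0.5060\ldots$ solve $\varphi(x)=x\Phi(x)$, and put

$$\alpha_*=\frac1{2(1-\Phi(x_*))}=1.6318\ldots$$

**We prove $\alpha_{\rm conv}\le\alpha_*$.** At any fixed load above $\alpha_*$, with high probability, every storing network has a periodic schedule that visits all neurons and never settles. Such orbits lie within any small linear distance of almost every stored pattern (Theorem T). The schedule is chosen for the network, and its period is at most $n^3$. No matching lower bound is proved here.

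We write $J_i$ for a row, $J_{\cdot l}$ for a column, $J_W$ for the rows in $W$, and $J_{W,l}$ for a column of $J_W$. The symbol $\circ$ is the entrywise product, and $\operatorname{Av}$ is the average over $j\in[n]$. Vectors on subsets of $[n]$ are extended by zero. A *$q$-sample* of a set keeps each element independently with probability $q$.

## How the argument for $\alpha_{\rm conv}\le\alpha_*$ works

**A cycle is not enough.** Take a network with a cycle of flips. Add a neuron with positive bias and no input, which is neutral when off and forces every other neuron on when on. The cycle survives, so there is no energy function. Yet every fair schedule converges. We must show that storage excludes every device of this kind, and so we must account for each single neuron.

**Storage forces a rotation.** Above $\alpha_*$ the patterns determine an antisymmetric matrix $A$ such that each row of each storing network correlates with the same row of $A$.

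**The rotation drives an engine.** Using $A$ we select two groups $V,U$ of neurons. Flipping $V$ makes $U$ flip, and flipping $U$ makes $V$ flip back. When the fields on these groups are tuned, they oscillate. Each turn can leave almost any chosen neuron of $U$ flipped.

**The engine makes the schedule fair.** To update a neuron $j$, we first flip neurons of $U$ until the field of $j$ agrees with its state. Updating $j$ then does nothing, and we undo the flips. A few neurons cannot be steered far without stopping the engine. We therefore start near a stored pattern, where those neurons are already stable.

## Results

Appendix C states the rounding, sampling and counting tools (C1)–(C4).

**Theorem P (Antisymmetric certificate).** Fix $u>\alpha_*$ and $\varepsilon>0$. There is $K\ge2$ such that, for large $n$, with probability at least $1-\varepsilon$, some antisymmetric matrix $A$ satisfies

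$$\max_i\sum_jA_{ij}^4\le K/n,\qquad \operatorname{tr}A^4\le Kn,\qquad \max_{i\ne j}|\langle A_i,A_j\rangle|\le n^{-1/4},$$

and $\langle J_i,A_i\rangle\ge1/K$ for every storing network and every $i$.

*Meaning.* A symmetric matrix is orthogonal to $A$, so this is a global dual certificate against symmetric storage. If a storing network exists, then $1/K\le\|A_i\|\le K^{1/4}$.

*Contribution to $\alpha_{\rm conv}$.* This is the only use of $u>\alpha_*$. The proof is in Appendix A.

Call $y\in\mathbb R^W$ *balanced on $W$ against* a subspace $E\subset\mathbb R^n$ if

$$\sup_{\xi\in E,\,t\in\mathbb R}\Big|\sum_{l\in W}y_l1\{\xi_l\ge t\}\Big|=o(|W|).$$

**Theorem Q (No low-rank description).** Fix $u>1$. There are $c>0$ and events of probability $1-o(1)$ on which the following hold for all subspaces $E$, even those depending on the patterns.

(a) If $|W|\ge\sqrt n$ and $\dim E=o(|W|)$, all but $o(m)$ patterns are balanced on $W$ against $E$.

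(b) Call a row $J_j$ *near* $E$ if some $\eta\in E$ has $|J_{jl}-\eta_l|<c/\sqrt n$ for all but $cn$ indices $l$. If $\dim E=a\le n^{0.9}$, a storing network has at most $a\log^2n$ rows near $E$.

*Contribution to $\alpha_{\rm conv}$.* Part (a) lets us tune the engine near a pattern. Part (b) bounds the number of neurons that are hard to steer.

*Proof.* (a) For each pattern choose $\xi^\mu\in E$, a threshold $t^\mu$ and a sign $\sigma_\mu$. By (C4), the array $\sigma_\mu1\{\xi^\mu_l\ge t^\mu\}$ has at most $2^{n+m}(C|W|/d)^{2dm}$ possible values over all $E$ and $W$ of the given sizes, where $d=\dim E+1$. A fixed array has inner product above $\epsilon m|W|$ with $S$ with probability at most $e^{-\epsilon^2m|W|/2}$. The union bound succeeds when $d/|W|$ is small in terms of $\epsilon$. Let $\epsilon\to0$ slowly.

(b) Let $\Theta$ be $SS^\top/m$ with its diagonal set to zero. By (9) and Rule 2 of Appendix A, with high probability $\langle J_j,\Theta_j\rangle\ge c_0/2$ and $\sum_l\Theta_{jl}^4\le C/n$ for all $j$.

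Let $Z'$ be a set of $o(n)$ rows near $E$, with approximants $\eta^j$. Clip $\sqrt n\,\eta^j_l$ at $\pm(c^{-1/2}+1)$, round it to a multiple of $c$, and divide by $\sqrt n$. Call the result $B_{jl}$, and reset $B_{jl}=0$ for $l\in Z'$. Then $|J_{jl}-B_{jl}|\le2c/\sqrt n$ outside $3cn$ indices, and $\|B_j\|\le C$. Hölder's inequality gives

$$\langle B_j,\Theta_j\rangle\ge c_0/2-Cc^{1/4}\ge c_0/4$$

for small $c$. This is impossible if $a=0$ and $Z'\ne\emptyset$.

For fixed $Z'$ and $B$, condition on the rows of $S$ outside $Z'$, whose operator norm we may assume is $O(\sqrt m)$. By Hoeffding's inequality, $\sum_{j\in Z'}\langle B_j,\Theta_j\rangle\ge c_0|Z'|/4$ has probability at most $e^{-c'|Z'|m}$. By (C4) there are $e^{O(an\log n)}$ choices of $(Z',B)$. Take $|Z'|=\lceil a\log^2n\rceil$. ∎

**Standing setup.** For Theorems R and S, fix $u,K$ and any sequence of storing networks, with $n\to\infty$, whose patterns satisfy Theorems P and Q. Let $\ell\to\infty$ be any integer sequence with $\ell\le\log\log n$.

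*Ranges.* Let $H_a$ be spanned by the top $a$ right singular vectors of $J$. Let $a_j$ be the largest $a\le a_*=\lfloor n^{0.64}\rfloor$ for which $J_j$ is not near $H_a$. Put

$$R_j=n^{-0.02}\sqrt{a_j+1},\qquad Z=\{j:a_j<a_*\}.$$

Outside $Z$, $R_j$ has a common value $R\sim n^{0.3}$. Theorem Q(b) gives $|Z|\le n^{0.65}$ and $\sum_{j\in Z}R_j^{-2}\le n^{0.05}$. Let $F$ consist of $Z$ and all $l$ that violate one of

$$\sum_{j\in Z}J_{jl}^2/R_j^2\le n^{-0.9},\qquad \|J_{\cdot l}\|^2\le n^{0.05}.\tag{1}$$

Then $|F|\le3n^{0.95}$.

*Scale.* Let $J^<$ be the strictly lower triangular part of $J$, and let $\hat A$ have rows $A_j/\|A_j\|$. The matrix

$$\Gamma=J^\top J+(J^<)^\top J^<+\hat A^\top\hat A$$

has trace at most $3n$. Hence $\sum_{s\ge0}2^s\#\{\text{eigenvalues}>2^s\}\le6n$, and some $t\in[1,2^{6\ell}]$ has at most $n/(\ell t)$ eigenvalues above it. Let $\Pi$ be the spectral projection of $\Gamma$ on $[0,t]$, and put $M=J\Pi$.

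The sum of $\delta\min(|x|^3\delta^{-3/2},1)$ over dyadic $\delta$ is at most $Cx^2$. So some $\delta$ with $\ell^{1/3}t\le1/\delta\le\ell^{2/3}t$ satisfies, for each $N\in\{M,M^\top,\hat A\Pi\}$,

$$\delta\|N\|^2\le\ell^{-1/3},\qquad \delta\sum_{i,j}\min(|N_{ij}|^3\delta^{-3/2},1)\le Cn/\log\ell.\tag{2}$$

Here $\delta\to0$ and $\delta\ge2^{-7\ell}=n^{-o(1)}$. Put $k=\delta n$, $K_0=\log\log\ell$, and

$$I=\{i\notin F:\Gamma_{ii}\le K_0\},\qquad H=\ker\Pi+H_{a_*}+\operatorname{span}\{J_j:j\in F\}.$$

Then $|I|=n-o(n)$ and $\dim H=o(k)$. Also $Jx=Mx$ for $x\perp H$. Since $\Pi\Gamma\Pi\preceq\Gamma$, the columns indexed by $I$ of the three matrices in (2) have squared norm at most $K_0$.

Let $\mathcal F$ be the family of sets $\{l:\xi_l\ge t'\}$ with $t'\in\mathbb R$ and $\xi\in H+\mathbb RJ_j$ for some $j$. Its VC dimension is $O(\dim H+\log n)=o(k)$. Finally put $c_1=(4K^{5/4})^{-4}$ and $\kappa=\min(c,c_1)/100$.

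**Lemma (Balancing).** Let $y\in[-2,2]^W$ be balanced on $W$ against $H$, and let $D\subset W$. Some $p\in[0,1]^W$ vanishes on $D$ and satisfies

$$p\circ y\perp H,\qquad \sum_l|y_l|(1-p_l)\le2\sum_{l\in D}|y_l|+o(|W|).$$

*Proof.* By linear programming duality, the least value of the left side is

$$\sum_D|y_l|+\sup_{\eta\in H}\sum_{W\setminus D}\min(|y_l|,y_l\eta_l).$$

Each minimum is at most $y_l\operatorname{clip}(\eta_l)$, where $\operatorname{clip}(x)=\int_{-1}^11\{x\ge t\}\,dt-1$. These terms sum to $o(|W|)$ over all of $W$. ∎

**Theorem R (The engine).** There are constants $L,\beta,K_1$ with the following property. For every sufficiently large constant $\Lambda$, there are $c_2>0$, disjoint sets $V,U\subset I$ and signs $\tau$ on $W=V\cup U$ such that (R1)–(R4) hold for large $n$.

(R1) Uniformly over $f\in\mathcal F$, each value of $\tau$ occurs $L\delta|f|/2+o(k)$ times on $U\cap f$, and $\delta|f|/2+o(k)$ times on $V\cap f$.

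(R2) Call $l$ *light* if $\|J_{W,l}\|^2\le K_1\delta$. At most $c_1n/40$ neurons, and at most $\beta k/100$ neurons of $W$, are not light.

(R3) If $q\in[-1,1]^W$, $\|q\|_1\ge\beta k/4$ and $\eta\in H$, then at least $c_1n/8$ entries of $J^\top q+\eta$ have modulus at least $c_2\sqrt\delta$.

(R4) Define targets $t_i=\tau_i\Lambda\sqrt\delta$ on $V$ and $t_i=-\tau_i\Lambda\sqrt\delta$ on $U$. Call $i$ *ready* at $x$ if $x_i=-\tau_i$ and $|g_i(x)-t_i|\le\Lambda\sqrt\delta/4$. Call $x$ *primed* if all but $\beta k$ neurons of $W$ are ready. At a primed state, all but $2\kappa Lk$ neurons $l\in U$ are light, ready and can be *pushed*. A push is a sequence of at most $n$ flips inside $W$ whose net effect is to flip $l$. It involves at least $k/2$ neurons, and each flip follows a field of modulus at least $\sqrt\delta$.

*Meaning.* The engine keeps running when an arbitrary small fraction of its neurons is out of tune.

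*Contribution to $\alpha_{\rm conv}$.* A ready neuron of $U$ is stable, so after a push it can flip straight back. Pushes are therefore reversible moves.

*Proof.* We choose $L,\beta,K_1,\Lambda,\theta$ in this order.

*Step 1: sampling.* Let $V$ be a $\delta$-sample of $I$, with independent uniform signs $\tau_i$. Put

$$z_j=\delta^{-1/2}\sum_{i\in V}\hat A_{ji}\tau_i,\qquad \mathcal N=\{j\in I\setminus V:|z_j|\ge\theta\},\qquad \omega=2(1-\Phi(\theta)).$$

Let $U'$ be an independent $(L\delta/\omega)$-sample of $I$. Put $U=U'\cap\mathcal N$ and $W'=V\cup U'$, and let $\tau_j=\operatorname{sgn}z_j$ on $\mathcal N$. Steps 2–4 use events of probability $1-o(1)$ and four Markov bounds, each allowed to fail with probability $1/10$. We fix an outcome on which all of them hold.

*Step 2: covariances.* We have $\|A(1-\Pi)\|_F^2\le(\dim\ker\Pi\cdot\operatorname{tr}A^4)^{1/2}=o(n)$. So replacing $\hat A$ by $\hat A\Pi$ changes $z_j$, and the covariances below, by $o(1)$ outside $o(n)$ indices. Also $\langle A_i,M_i\rangle\ge1/K-o(1)$ for all but $o(n)$ indices, and for all but $o(k)$ indices of $W'$.

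For $q\in[0,1]^{W'}$ with $\|q\|_1\ge\beta k/4$, put

$$d_j(q)=\frac n{\|q\|_1}\sum_iq_iA_{ij}M_{ij}.$$

Then $\operatorname{Av}d_j\ge1/K-o(1)$, and $(\operatorname{Av}|d_j|^{4/3})^{3/4}\le K^{1/4}$ by Hölder's inequality. A second application of Hölder gives

$$d_j(q)\ge1/(2K)\quad\text{for at least }c_1n\text{ indices }j.\tag{3}$$

Next let $p\in[0,1]^V$ with $\|1-p\|_1\le10\beta k$, and consider $\delta^{-1}\sum_{i\in V}p_i\hat A_{ji}M_{ji}$. For $p=1$ it has mean $\langle\hat A_j,M_j\rangle+o(1)$ and variance at most $\delta^{-1}\max_i\hat A_{ji}^2=o(1)$. Passing to a general $p$ changes it, in mean absolute value over $j$, by at most

$$k^{-1}\sum_i(1-p_i)\|\hat A_{\cdot i}\|\|M_{\cdot i}\|\le K^2\sqrt{20\beta}.$$

For small $\beta$ we get

$$\delta^{-1}\sum_{i\in V}p_i\hat A_{ji}M_{ji}\ge K^{-2}/2\quad\text{for all but }\kappa n/4\text{ indices }j.\tag{4}$$

Chebyshev's inequality also gives $\delta^{-1}\sum_{i\in V}\hat A_{ji}^2=1+o(1)$ outside $o(n)$ indices.

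*Step 3: Gaussian fields.* Apply Lemma B of Appendix B to the sample $V$, with $N^1=\hat A\Pi$ and $b^1=\tau$. In every limit law, $X^1=z$ is standard normal and independent of $(1_f,C)$. Given these, $X^2$ is normal with mean $C_{12}z$ and variance at most $C_{22}$, and $\mathbb EC_{22}\le2$. So for fixed $c'>0$ and large $\theta$,

$$\Pr\big(|C_{12}|\ge c',\ \operatorname{sgn}(C_{12}z)X^2\le\Lambda\ \big|\ |z|\ge\theta\big)\le2/(c'\theta-\Lambda)^2.$$

The independence of $z$ and $1_f$, together with (C2), gives (R1). In particular $|V|\sim k$ and $|U|\sim Lk$, and $\tau$ is balanced against $H$ on $V$ and on $W$.

Take $N^2=M$ and $b^2=v=\tau\circ p$, with $p$ as in (4). For large $\theta$, all but a fraction $\kappa/2$ of $\mathcal N$ has $\tau_j(Mv)_j\ge\Lambda\sqrt\delta$.

Take instead $N^2=M^\top$ and $b^2=\tau\circ q$, with $q$ in

$$\mathcal Q=\{q\in[0,1]^V:\|q\|_1=\beta k\}.$$

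Antisymmetry gives $C_{12}=-\beta d_j(q)/\|A_j\|+o(1)$, so (3) applies with a negative sign. For $\eta\in H$ use $f=\{j:\eta_j\ge0\}$. The event $\{1_f=1,z>0\}\cup\{1_f=0,z<0\}$ has probability $1/2$ given $C$ and $|z|$. So at least a fraction $c_1/3$ of $\mathcal N$ satisfies the two inequalities in (6) below.

These two families of subsets of $\mathcal N$ have VC dimension $O(k)$, with an absolute constant. By (C2), passing from $\mathcal N$ to $U$ makes an error $O(k\sqrt L)$, which is below $\kappa Lk/4$ for large $L$. Thus for all such $v,q,\eta$,

$$\#\{j\in U:\tau_j(Mv)_j<\Lambda\sqrt\delta\}\le\kappa Lk,\tag{5}$$

$$\#\{j\in U:\tau_j\eta_j\ge0,\ \tau_j(M^\top(\tau\circ q))_j\le-\Lambda\sqrt\delta\}\ge c_1Lk/4.\tag{6}$$

For (R3), apply Lemma B to the sample $W'$, the matrix $M^\top$ and the coefficients $q$. The variance $C_j=\delta^{-1}\sum_iq_i^2M_{ij}^2$ satisfies

$$\big(\beta d_j(|q|)/4\big)^2\le C_j\cdot\delta^{-1}\sum_{i\in W'}A_{ij}^2,$$

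and the last factor has bounded average. By (3), some $c_2>0$ has $C_j\ge c_2^2$ for $0.9c_1n$ indices. A centred normal variable with such a variance exceeds $c_2$, in the direction of $\eta_j$, with probability above $0.158$. Since $0.9\cdot0.158>1/8$ and $J^\top q-M^\top q\in H$, (R3) follows.

*Step 4: couplings inside the engine.* The rows of $\hat A$ are nearly orthonormal and have entries $o(\sqrt\delta)$. By the Lindeberg central limit theorem, uniformly in $i\ne j$,

$$\Pr(i,j\in\mathcal N)\le\omega^2+o(1),\qquad \Pr(j\in\mathcal N\mid i\in V)\le\omega+o(1).$$

Hence $\Pr(i,j\in W)\le(1+o(1))(1+L)^2\delta^2$, and Markov's inequality gives $\sum_{i,l\in W}J_{il}^2\le C_L\delta k$. Here and below $C_L$ depends only on $L$. Together with $\sum_l\|J_{W,l}\|^2\le|W|$, this gives (R2) for large $K_1$.

Put $N=J^<\Pi$. Then $\|N\|=o(\delta^{-1/2})$ and $\|N\|_F^2\le n$. Since $J^<$ has zero diagonal,

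$$\sum_i|N_{ii}|=\sum_i|(J^<(1-\Pi))_{ii}|\le\sqrt{n\dim\ker\Pi}=o(n\sqrt\delta).$$

Apply (C3) to $V\subset I$ and to $U\subset\mathcal N$. Its first two terms are $o(k\sqrt\delta)$. For $U$, the third is at most

$$C(L\delta/\omega)^{3/2}\,\mathbb E\big[|\mathcal N|^{1/2}\|N_{\mathcal N\mathcal N}\|_F\big]\le CL^{3/2}k\sqrt\delta,$$

and for $V$ it is at most $Ck\sqrt\delta$. Therefore

$$\|N_{VV}\|_{\infty\to1}+\|N_{UU}\|_{\infty\to1}\le C_Lk\sqrt\delta.\tag{7}$$

*Step 5: a fractional cycle.* Fix a primed state $x$. Let $\mathcal K$ be the compact convex set of pairs $v=\tau\circ p$, $y=\tau\circ p'$, with $p\in[0,1]^V$ and $p'\in[0,1]^U$, such that

$$v,y\perp H,\qquad \|1-p\|_1\le10\beta k,\qquad \langle\tau\circ q,Jy\rangle\le-\beta k\Lambda\sqrt\delta\ \text{ for all }q\in\mathcal Q.$$

Call $i\in W$ *bad* for $(v,y)$ if it is not ready, or is not light, or satisfies one of

$$|(J^<v)_i|>\Lambda\sqrt\delta/8,\qquad \tau_i(Jy)_i>-\Lambda\sqrt\delta\qquad(i\in V),$$

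$$|(J^<y)_i|>\Lambda\sqrt\delta/8,\qquad \tau_i(Jv)_i<\Lambda\sqrt\delta\qquad(i\in U).$$

By (7), the conditions on the left catch at most $\beta k$ neurons when $\Lambda$ is large. Those on the right catch fewer than $\beta k$ neurons of $V$, by the definition of $\mathcal K$, and at most $\kappa Lk$ of $U$, by (5). So for small $\beta$ the bad set $D$ has at most $4\beta k$ elements in $V$ and $2\kappa Lk$ in $U$.

For any set $D$ of these sizes, some member of $\mathcal K$ vanishes on $D$. The balancing lemma supplies its first component. For the second, fix $q\in\mathcal Q$ and $\eta\in H$, and let $p'$ indicate the set in (6) minus $D$. This set has at least $k$ elements for large $L$, so

$$-\langle\tau\circ q,My\rangle+\langle\eta,y\rangle\ge k\Lambda\sqrt\delta.$$

By the minimax theorem, one $y$ vanishing on $D$ achieves this for all $q$ and $\eta$. That forces $y\perp H$.

Send each member of $\mathcal K$ to the set of members that vanish on its bad set. These sets are nonempty and convex. The graph is closed, because being bad is an open condition. Kakutani's theorem gives a pair $(v,y)$ that vanishes on its own bad set.

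*Step 6: an integer cycle.* Move from $x$ through four phases, changing one coordinate at a time. The last column bounds $\tau_ig_i$ at the moment neuron $i$ moves, in units of $\Lambda\sqrt\delta$. It is valid for every neuron that is not bad.

| Phase | Order of indices | Bound |
|---|---|---|
| $x\to x+2v$ | increasing | $\ge1-\frac12$ |
| $\to x+2v+2y$ | increasing | $\ge-1-\frac12+2$ |
| $\to x+2y$ | decreasing | $\le1+\frac12-2$ |
| $\to x$ | decreasing | $\le-1+\frac12$ |

Round $p$ and $p'$ to $0$–$1$ vectors by (C1), tracking the entries of $J^<v,Jv,J^<y,Jy$ used above and also $\sum_ip_i$. All columns involved are light. So each field in the table changes by $O(\sqrt{K_1\delta})$, and at least $k/2$ neurons of $V$ still move.

Let $l\in U$ be any neuron that is not bad. Include it in the second phase and omit it from the fourth. This changes the other fields by $O(\sqrt{K_1\delta})$ again. For large $\Lambda$, every move is now a legal flip with field at least $\sqrt\delta$ in modulus. ∎

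**Theorem S (A primed state near a pattern).** Fix $\rho\in(0,1)$, and take $\Lambda$ large in Theorem R. For large $n$, all but $\rho m$ patterns $s$ have a state $x^0$ within Hamming distance $\rho n/2+o(n)$ such that:

(a) all but $\beta k/2$ neurons of $W$ have $x_i^0=-\tau_i$ and $|g_i(x^0)-t_i|\le\Lambda\sqrt\delta/8$;

(b) $x_j^0g_j(x^0)>-R_j$ for every $j\in[n]$.

*Meaning.* The engine is tuned with room to spare, and no neuron is unstable by more than its range $R_j$.

*Contribution to $\alpha_{\rm conv}$.* This state starts the orbit. Exact storage is what supplies (b) for the neurons of small range.

*Proof.* By Theorem Q(a), the mean-square bound in (9) and Markov's inequality, all but $\rho m$ patterns $s$ have these properties:

- $\|g(s)\|^2=O(n)$ and $\sum_{i\in W}|g_i(s)|=O(k)$;
- $s$ is balanced on $W$ against $H$;
- $s$ is balanced on $[n]$ against $H+\operatorname{span}\{J_i:i\in W\}$.

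*Signs.* Apply the balancing lemma to $-\tau-s$ on $W$, excluding the neurons that are not light. We get a displacement $d'=p\circ(-\tau-s)\perp H$ with

$$\sum_{i\in W}|s_i+d'_i+\tau_i|\le\beta k/25+o(k).$$

Put $b=t-g_W(s+d')$. Since $Jd'=Md'$, we have $\|b\|_1=O(k+k\|M\|)=o(n\sqrt\delta)$.

*Fields.* Let $O$ be the set of light neurons in $I\setminus W$. Let $\mathcal D$ be the set of $d\perp H$ of the form $d=-2s\circ p$ with $p\in[0,\rho/2]^O$. Take a saddle point $(d,q)$ of $\langle q,b-J_Wd\rangle$, minimizing over $\mathcal D$ and maximizing over $q\in[-1,1]^W$. Its value is $\|b-J_Wd\|_1\ge0$. By duality,

$$\|b\|_1\ge\max_{\tilde d\in\mathcal D}\langle J^\top q,\tilde d\rangle=\rho\inf_{\eta\in H}\sum_{l\in O}\big(-s_l(J^\top q+\eta)_l\big)_+ .$$

Suppose $\|q\|_1\ge\beta k/4$. By balance, half of the large entries in (R3) have the sign of $-s_l$, up to $o(n)$. The right side is then at least $\rho c_2(c_1/16-c_1/40-o(1))\,n\sqrt\delta$, a contradiction. So $\|q\|_1<\beta k/4$. The residual $b-J_Wd$ vanishes wherever $|q_i|<1$.

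Thus the fractional state $\tilde x=s+d+d'$ puts all but $\beta k/4$ fields of $W$ exactly on target. On $F$ it has the same coordinates and fields as $s$. Also $\|g(\tilde x)\|^2\le n^{1+o(1)}$, because $d+d'\perp H$.

*Rounding.* Round all the coefficients $p_l$ by (C1). Use the signed columns

$$\Big(J_{W,l}/\sqrt{K_1\delta},\ \ (n^{0.45}J_{jl}/R_j)_{j\in Z},\ \ J_{\cdot l}/\sqrt{K_0}\Big),$$

with two more coordinates that count the flips in $W$ and in $O$. By (1) these columns have bounded norm. The counts change by $O(1)$. The fields change by $O(\sqrt{K_1\delta})$ on $W$, by $O(n^{-0.45}R_j)$ on $Z$, and by $O(\sqrt{K_0})$ everywhere.

*Very unstable neurons.* At the rounded state $x$, let $B=\{j:x_jg_j(x)<-R/2\}$. Then $|B|\le n^{0.41}$ and $B\cap F=\emptyset$. Flip $B$ to obtain $x^0$. Every field changes by at most $2\sqrt{|B|}=o(R)$. By (1), each field in $Z$ changes by at most $2n^{-0.04}R_j$, and $g_W$ changes by at most $n^{0.44}$ in Euclidean norm. The first two bounds give (b). The last detunes only $o(k)$ neurons, which gives (a). ∎

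**Theorem T (Fair periodic orbits).** Fix $u>\alpha_*$ and $\rho\in(0,1)$. There is $\gamma>0$ such that, for large $n$, the following holds with probability at least $1-\rho$. For every storing network, all but $\rho m$ patterns have a periodic orbit of single-neuron updates such that:

1. the orbit stays within Hamming distance $\rho n$ of the pattern;
2. a period has at most $n^3$ updates and visits every neuron;
3. at least $\gamma n$ neurons flip in each period, and every flip follows a field of modulus at least $\gamma$.

Hence $\pi_n(\lfloor un\rfloor)\to0$, and $\alpha_-\le\alpha_{\rm conv}\le\alpha_*$.

*Meaning.* Above $\alpha_*$, almost no memory attracts a ball of linear radius under all fair schedules. No update in the orbit occurs at a tie. The orbit also survives adding self-couplings $J_{ii}\in[0,\gamma)$, so slight hysteresis does not remove it.

*Contribution to $\alpha_{\rm conv}$.* This is the bound. It assumes neither symmetry nor an energy function.

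*Proof.* Use Theorem P with $\varepsilon=\rho/2$. It suffices to construct the orbits in the standing setup, with $\delta/2$ in place of $\gamma$. Indeed, if no $\gamma$ worked, there would be a sequence of counterexamples with $n\to\infty$ and $\gamma_n\to0$. We could then let $\ell$ grow so slowly that $\delta/2>\gamma_n$.

Start from the state $x^0$ of Theorem S, and fix a neuron $j$. For a state $x$ put

$$e=J_W(x-x^0),\qquad \lambda=R_jn^{-0.98},\qquad \Psi(x)=x_j^0\big(g_j(x)-g_j(x^0)\big)-\lambda\|e\|^2.$$

We push neurons other than $j$ until $x_j^0g_j(x)>0$. Suppose that at most $n^{0.81}$ pushes have been made, that $\Psi(x)\ge0$, and that $x^0_jg_j(x)\le0$. By Theorem S(b), $\Psi(x)<R_j$ and $\|e\|^2\le R_j/\lambda=n^{0.98}$. By Theorem S(a), $x$ is therefore primed.

Write $J_W^\top e=\eta+\zeta$, with $\eta\in H_{a_j}$ and $\zeta\perp H_{a_j}$. Since $\|J\|_F^2\le n$, we have $\|\zeta\|\le\sqrt{n/(a_j+1)}\,\|e\|$, and so $\lambda\|\zeta\|\le n^{-0.01}$. Put $\xi=x_j^0J_j-2\lambda\eta$. Pushing $l$ changes $\Psi$ by

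$$2\tau_l\xi_l-4\lambda\tau_l\zeta_l-4\lambda\|J_{W,l}\|^2.\tag{8}$$

The row $J_j$ is not near $H_{a_j}$, so $|\xi_l|\ge c/\sqrt n$ for at least $cn$ indices. By (R1), at least $(c/2-o(1))Lk$ neurons of $U$ have $\tau_l\xi_l\ge c/\sqrt n$. Of these, $O(n^{0.98})$ have $4\lambda|\zeta_l|>c/\sqrt n$, and at most $2\kappa Lk$ are excluded by (R4). So some $l\ne j$ remains. For this $l$, (8) is at least $c/\sqrt n-4\lambda K_1\delta\ge c/(2\sqrt n)$.

Thus $j$ becomes strictly stable after at most $2R_j\sqrt n/c+1\le n^{0.81}$ pushes. Update $j$, which changes nothing. Then update the pushed neurons in reverse order. Each sees the field it had just before its push, when it was ready, so each flips back. We are at $x^0$ again.

Concatenate these closed walks for $j=1,\dots,n$, and add one push followed by its reversal. The result has at most $n^3$ updates and moves only neurons of $W$. Properties 1–3 follow from Theorem S and (R4). ∎

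## What remains open

Theorem T is an upper bound, and its schedule depends on the network. It does not decide convergence under sweeps that update each neuron exactly once, under random update order, or under parallel updates.

## Appendix A. Diagrams and the certificate

This appendix proves Theorem P.

**Margins.** For each $i$, the $m\times n$ matrix with rows $s_i^\mu(s^\mu_{-i},1)$ has independent sign entries. By [RV09], an $N\times n$ sign matrix with $N/n$ bounded above 1 has least singular value at least $c'\sqrt N$, except with probability $e^{-c'N}$. By a union bound this persists after deleting any $\epsilon m$ rows, for small $\epsilon$. So the image of every unit vector has $\epsilon m$ entries bounded away from zero. Also $\|S\|=O(\sqrt m)$. Hence for $u>1$, with high probability, every storing network satisfies

$$\frac1m\sum_\mu s_i^\mu g_i(s^\mu)\ge c_0,\qquad \frac1m\sum_\mu g_i(s^\mu)^2\le C\qquad\text{for all }i.\tag{9}$$

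**Diagrams.** A *diagram* is a finite simple bipartite graph on neuron vertices and pattern vertices. It has two distinct ordered roots, the first a neuron, and every vertex lies on a simple path between the roots. If $G$ has $a$ inner neurons and $b$ inner patterns, put

$$Z_G(i,j)=\big(|\operatorname{Aut}G|\,n^am^b\big)^{-1/2}\sum\ \prod_{\{l,\mu\}\in E(G)}S_{l\mu}.$$

The sum is over injective labellings that give the roots the labels $i,j$, and automorphisms fix the roots. Let $\mathcal H$ and $\mathcal H'$ be the Hilbert spaces whose orthonormal bases are the diagrams with second root a pattern and a neuron, respectively. Extend $Z$ linearly.

The *bridges* of $G$ are the edge joining the roots, if present, and the components of the inner graph, each with its edges to the roots. Every bridge is a diagram. Write $e$ for the single edge.

**Power counting.** Split a product of two diagram sums according to the coincidences among labels, and cancel doubled edges. A term with $t$ summed vertices, $t_0$ of them now isolated, is $O(n^{(t+t_0)/2})$ in $L^2$ before normalization, by orthogonality of monomials. By hypercontractivity the same bound holds in every fixed $L^p$. So each coincidence loses $n^{1/2}$ and each isolated summed vertex gains $n^{1/2}$. The errors below hold in every $L^p$, which permits union bounds over rows.

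*Rule 1: products at the same roots.* Only identified vertices can become isolated. A term is therefore $O(n^{-1/2})$ unless all of them do, which means that whole bridges are matched. If $B\ne e$ has one bridge and occurs $p$ times in $G$, then

$$Z_BZ_G=\sqrt{p+1}\,Z_{G+B}+\sqrt p\,Z_{G-B}+O(n^{-1/2}),\qquad Z_\emptyset=1.$$

Multiplication by $Z_e$ adds or removes the root edge. The display is the recursion of the normalized Hermite polynomials. Accordingly, identify $\mathcal H$ with the mean-zero $L^2$ functions of a uniform sign $e$ and independent standard Gaussians, one for each one-bridge diagram $B\ne e$. Then

$$\mathcal H=\mathbb Re\oplus\mathcal G\oplus\mathcal P,$$

where $\mathcal G$ is the span of the Gaussians and $\mathcal P$ is spanned by the diagrams with at least two bridges.

*Rule 2: row averages.* Averaging $Z_G$ over the label of its second root gives $O(n^{-1/2})$. With Rule 1, the empirical law along a row of finitely many $Z_G$ converges to the law just described. The convergence includes all moments and is uniform over rows. The same holds for $\mathcal H'$.

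*Rule 3: two rows.* For $i\ne l$, we have $\sum_jZ_G(i,j)Z_{G'}(l,j)=O(n^{1/2})$. A larger term would need $j$ and every identified vertex to be isolated, with no inner vertex labelled $i$ or $l$. But each neighbour of an isolated vertex is shared by the two diagrams. Following a path from $j$ to $i$ gives a contradiction.

*Rule 4: multiplication by $S$.* In Rule 3 take $G'=e$. Either $l$ is a new label, or it coincides with an inner vertex. The latter term survives only if the second root is a leaf attached to that vertex. So, off the diagonal,

$$m^{-1/2}Z_GS^\top=Z_{\mathcal RG}+O(n^{-1/2}),\qquad \mathcal RG=G^++\sqrt u\,G^-.$$

Here $G^+$ attaches a new leaf to the second root and makes it the root. If the second root is a leaf attached to an inner vertex, $G^-$ deletes it and moves the root there. Otherwise $G^-=0$.

**The kernel.** Exchanging roots defines transposition on $\mathcal H'$. Let $\mathcal Y=\{Y\in\mathcal H:\mathcal RY\text{ is antisymmetric}\}$. We claim that there are a unit vector $g_0\in\mathcal G$ and an isometry $\mathcal U:\mathcal P\to\mathcal G\cap g_0^\perp$ such that

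$$e+\frac{g_0}{\sqrt{u-1}}\in\mathcal Y,\qquad F+\frac{\mathcal UF}{\sqrt{2u-1}}\in\mathcal Y\quad\text{for all }F\in\mathcal P.\tag{10}$$

Both $\mathcal R$ and transposition preserve the core left after stripping pendant paths at the roots. So $\mathcal Y$ splits into orthogonal blocks, one for each core, with all paths in one block.

Paths in $\mathcal H'$ are symmetric. A combination with coefficient $y_t$ on the path of length $2t+1$ thus lies in $\mathcal Y$ exactly when $y_t+\sqrt u\,y_{t+1}=0$ for all $t$. The choice $y_t=(-u^{-1/2})^t$ gives the first part of (10).

For a diagram $G\in\mathcal P$, attach paths of lengths $p,q$ at its roots to get $G_{p,q}$. Its block in $\mathcal H$ consists of the $G_{p,q}$ with $p,q$ even and the transposes of those with $p,q$ odd. All of these except $G$ lie in $\mathcal G$.

Let $\mathsf s$ be the forward shift on $\ell^2(\mathbb N)$, with first basis vector $\mathbf e_0$. Put $B_1=1+\sqrt u\,\mathsf s^*$ and $B_2=\sqrt u+\mathsf s$. Indexing by $(\lfloor p/2\rfloor,\lfloor q/2\rfloor)$, the block of $\mathcal Y$ is the kernel of

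$$\mathcal L=[\,1\otimes B_1,\ \ B_2\otimes1\,].$$

We have $\mathcal LG=\mathbf e_0\otimes\mathbf e_0$ and $B_1B_1^*=B_2^*B_2$, and $B_2$ is invertible. Let $\nu$ be the spectral measure of $B_2B_2^*$ at $\mathbf e_0$. Since $B_2^*\mathbf e_0=\sqrt u\,\mathbf e_0$, that of $B_2^*B_2$ is $y\,\nu(dy)/u$. So the projection of $G$ on $\mathcal Y^\perp$ has squared norm

$$\langle\mathcal LG,(\mathcal L\mathcal L^*)^{-1}\mathcal LG\rangle=\frac1u\iint\frac y{x+y}\,\nu(dx)\,\nu(dy)=\frac1{2u}.$$

The projection of $G$ on $\mathcal Y$ is therefore $(1-\frac1{2u})G$ plus an element of $\mathcal G$ of squared norm $\frac1{2u}(1-\frac1{2u})$. Different blocks are orthogonal, and (10) follows.

**A positive element of the kernel.** Let $f(z)=(z-x_*)_+$ and $p=1-\Phi(x_*)$. Write $f(z)=f_0+f_1z+f_2(z)$, where $f_2$ contains the Hermite degrees at least two. From $\varphi(x_*)=x_*(1-p)$ we get

$$f_0=x_*(1-2p),\qquad f_1=p,\qquad \|f_2\|^2=(1-p)\big(p-2x_*^2(1-2p)\big),\qquad \operatorname{Var}f'=p(1-p).$$

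Substitution shows that both of the following are equalities at $u=1/(2p)=\alpha_*$. They are therefore strict for $u>\alpha_*$:

$$\frac{f_0^2}{u-1}+\frac{\|f_2\|^2}{2u-1}<f_1^2,\qquad \frac{\operatorname{Var}f'}{2u-1}<f_1^2.\tag{11}$$

Choose $c_3>0$ so that replacing $f_0$ by $f_0+c_3$ makes the first an equality. For a unit vector $g\in\mathcal G$, the function $F(g)=ef_2(eg)$ lies in $\mathcal P$. Then

$$g\ \mapsto\ \frac1{f_1}\Big(\frac{(f_0+c_3)g_0}{\sqrt{u-1}}+\frac{\mathcal UF(g)}{\sqrt{2u-1}}\Big)$$

maps the unit sphere of $\mathcal G$ to itself. The Hermite expansion and the bound $1-r^d\le d(1-r)$ give $\|F(g)-F(g')\|^2\le\operatorname{Var}f'\cdot\|g-g'\|^2$. By (11) the map is a contraction. At its fixed point, (10) gives

$$Y=(f_0+c_3)e+f_1g+F(g)\in\mathcal Y,\qquad eY=f(eg)+c_3\ge c_3.$$

**Transfer to finite $n$.** Let $Y'$ be a finite combination of diagrams within $\epsilon$ of $Y$. Let $A$ be $m^{-1/2}$ times the antisymmetric part of $Z_{\mathcal RY'}$. By Rules 2 and 4, with high probability and uniformly in $i$:

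- $\frac1m\sum_\mu\big(c_3-s_i^\mu Z_{Y'}(i,\mu)\big)_+^2\le\epsilon^2+o(1)$;
- $\frac1m\sum_\mu Z_{Y'}(i,\mu)=o(1)$;
- off the diagonal, row $i$ of $m^{-1}Z_{Y'}S^\top-A$ has norm $O(\epsilon)$.

With (9), every storing network then satisfies

$$\langle J_i,A_i\rangle+O(\epsilon)=\frac1m\sum_\mu Z_{Y'}(i,\mu)\,g_i(s^\mu)\ge c_3c_0-O(\epsilon).$$

Fix $\epsilon$ small. Rule 2 bounds $n\sum_jA_{ij}^4$. Rule 3 gives $\langle A_i,A_j\rangle=O(n^{-1/2})$ in every $L^p$ for $i\ne j$. This bounds the maximum in Theorem P and shows that $\mathbb E\operatorname{tr}A^4=O(n)$. Markov's inequality completes the proof. ∎

## Appendix B. One Gaussian law for all coefficients

**Lemma B.** In the standing setup, let $\Sigma$ be a sample of $I$ with rate of order $\delta$, and let $N^1,N^2\in\{M,M^\top,\hat A\Pi\}$. For $b^1,b^2\in[-1,1]^\Sigma$ put

$$\xi_{ji}=\delta^{-1/2}(b_i^1N^1_{ji},\,b_i^2N^2_{ji}),\qquad X_j=\sum_{i\in\Sigma}\xi_{ji},\qquad C_j=\sum_{i\in\Sigma}\xi_{ji}\xi_{ji}^\top.$$

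There are events of probability $1-o(1)$ on which the following holds for every choice of $b^1,b^2$ and $f\in\mathcal F$. The empirical laws of $(1_f(j),C_j,X_j)$ over $j\in[n]$ are tight. In each limit law, $X$ is $N(0,C)$ given $(1_f,C)$.

*Proof.* Put $\epsilon=(\log\ell)^{-1/2}$, so that $\epsilon K_0\to0$.

*Reductions.* Apply (C3) to the off-diagonal part of $N^\top N$ on $I$. Its rows have norm at most $\|N\|\sqrt{K_0}$, so by (2) the bound is $o(k)$. Hence, with high probability,

$$\|Nb\|^2\le\sum_ib_i^2\|N_{\cdot i}\|^2+o(k)\qquad\text{for all }b\in[-1,1]^\Sigma.$$

Also $\sum_{i\in\Sigma}\|N_{\cdot i}\|^2=O(k)$ by Chebyshev's inequality. This gives tightness. It also lets us round the coefficients to a grid of mesh $\epsilon$ and delete any $3\epsilon|\Sigma|$ terms, changing $X$ and $C$ by $o(1)$ on average.

By (2) and Markov's inequality, with high probability $\max_i\|\xi_{ji}\|^2=o(\epsilon)$ outside $o(n)$ indices $j$. For an $\epsilon$-sample $\Sigma_0$ of $\Sigma$, the matrix

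$$\hat C_j=\epsilon^{-1}\sum_{i\in\Sigma_0}\xi_{ji}\xi_{ji}^\top$$

has mean $C_j$ and variance at most $\epsilon^{-1}\max_i\|\xi_{ji}\|^2\operatorname{tr}C_j$. So each coefficient array has a *pilot set* $\Sigma_0$, of size at most $2\epsilon|\Sigma|$, with $\hat C_j=C_j+o(1)$ outside $o(n)$ indices.

By the covering bound in (C2), we may also restrict $f$ to a fixed subfamily of size $2^k$ that approximates each member within $o(n)$ points.

*A product with skipped steps.* Fix $\lambda\in\mathbb R^2$ and a continuous compactly supported function $\psi$ of a matrix. Condition on $|\Sigma|$ and list $\Sigma$ in random order. Fix $f$, the grid coefficients by position, and the positions of the pilot set. There are $(C/\epsilon)^{O(k)}$ such choices. Reveal the pilot set, and put

$$\phi_j=1_f(j)\,\psi(\hat C_j)\,e^{-\lambda^\top\hat C_j\lambda/2}.$$

Let the constant $\bar T$ exceed $e^{\lambda^\top C\lambda/2}$ on a neighbourhood of the support of $\psi$. Start from $T_j=1$ and reveal the other elements $i$ one at a time. Each step proposes to multiply every $T_j$ with $|T_j|\le\bar T$ by $1+\mathrm i\,\lambda\cdot\xi_{ji}$. *Skip* the step if it would change $\operatorname{Av}\phi_jT_j$ by more than $\epsilon/k$.

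The proposed change is a sum of two terms of the form $(N^\top\phi')_i/(n\sqrt\delta)$, where $\phi'$ has bounded entries and is already known. The next element takes each value with probability at most $2/n$. So the change has conditional second moment $O(\delta\|N\|^2/k^2)$. By (2), a step is skipped with conditional probability at most $\ell^{-1/4}$.

More than $\epsilon|\Sigma|$ skips therefore occur with probability at most $2^{|\Sigma|}\ell^{-\epsilon|\Sigma|/4}$. This beats the number of choices. Thus, with high probability, every choice has at most $\epsilon|\Sigma|$ skips and satisfies

$$\operatorname{Av}\phi_j(T_j-1)=O(\epsilon).$$

*Conclusion.* Use a valid pilot set. Outside $o(n)$ indices, $\phi_j\ne0$ implies that $T_j$ never stopped, since its partial products have modulus at most $e^{\lambda^\top C_j\lambda/2}$. For these $j$, the expansion $\log(1+\mathrm ix)=\mathrm ix+x^2/2+O(|x|^3)$ gives

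$$T_j=\exp\big(\mathrm i\lambda\cdot X_j+\lambda^\top C_j\lambda/2+o(1)\big).$$

The exceptional indices contribute $o(1)$, because $|T_j|\le\bar T(1+\|\lambda\|\sqrt{\operatorname{tr}C_j})$ is bounded in mean square. Hence

$$\operatorname{Av}\,1_f(j)\,\psi(C_j)\big(e^{\mathrm i\lambda\cdot X_j}-e^{-\lambda^\top C_j\lambda/2}\big)=o(1)$$

uniformly. The same holds with $1_f$ replaced by 1, as $[n]\in\mathcal F$. A diagonal argument over a countable dense set of $(\lambda,\psi)$ finishes the proof. ∎

## Appendix C. Rounding, sampling and sign patterns

**(C1) Rounding.** Vectors $a_l$ of Euclidean norm at most 1 admit signs with $\|\sum_l\pm a_l\|_\infty<3\sqrt{2\pi}$. This is the Komlós conjecture, proved in [GFL26]; see also [KL26]. Round one binary digit at a time, as in [LSV86]. Then every vector $p$ with entries in $[0,1]$ has a $0$–$1$ rounding $\hat p$ that keeps its integer entries and satisfies $\|\sum_l(\hat p_l-p_l)a_l\|_\infty\le8$.

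**(C2) VC classes.** A family of sets of VC dimension $d$ has an $\epsilon$-net of size $(C/\epsilon)^{Cd}$ in normalized Hamming distance [H95]. Consider a $q$-sample of expected size $N$. By symmetrization and Dudley's entropy bound, its counts on the family deviate from their means by $O(\sqrt{dN})$ in expected supremum.

**(C3) Random submatrices.** For a square matrix $N$ and a $q$-sample $\Sigma$ of its indices, [RV07, Thm 1.5] gives

$$\mathbb E\|N_{\Sigma\Sigma}\|_{\infty\to1}\le C\Big(q^2\|N\|_{\infty\to1}+q\sum_i|N_{ii}|+q^{3/2}\sum_i(\|N_i\|+\|N_{\cdot i}\|)\Big).$$

We use it with $\|N\|_{\infty\to1}\le n\|N\|$.

**(C4) Sign patterns.** For $1\le d\le p\le q$, the real $p\times q$ matrices of rank at most $d$ have at most $(Cp/d)^{2dq}$ strict sign patterns. This is Warren's theorem [W68] applied to a rank factorization.

**Literature.** Cover [C65] and Gardner [G88] found the capacity 2 without any condition on the dynamics. Gardner, Gutfreund and Yekutieli [GGY89] computed the cost of symmetry by the replica method in strongly diluted networks. The report [R5] sets row-by-row storage against symmetry after arbitrary row scalings, and names a global dual certificate as a target. That is the starting point here.

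Monderer and Shapley [MS96] related the absence of improvement cycles to ordinal potentials. Ewerhart [E17] derived matrix conditions for such potentials in smooth games. Asymmetric networks with many synchronous cycles are designed in [KKMN26]. I know of no earlier bound below 2 that assumes only convergence under fair schedules.

The diagram sums are the graph matrices of [AMP16], and their Hermite calculus adapts that of Jones and Pesenti [JP24] to two roots. The contraction in Appendix A is modelled on Bolthausen's iteration [B14]. The product $\prod(1+\mathrm i\lambda\cdot\xi)$ in Appendix B is McLeish's device [M74].
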